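# Exact Tensor Recovery at the Sample Limit of Tube-Wise Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Tube-wise tensor compressed sensing takes $m$ linear measurements of each tube of an $n\times n\times n_3$ tensor. For a $\mu$-incoherent tensor whose Fourier slices have rank $r$, with condition number $\kappa$, Wu and Sun proved that $m=\tilde O((\mu r)^5\kappa^9n_3/n)\vee1$ Gaussian measurements suffice. We determine how far this bound can be improved. We construct a tube-wise map from random filters, together with a polynomial-time linear-algebraic decoder. In exact arithmetic, they recover any fixed such tensor with probability one once $m\ge 2\mu r(n_3+1)/n$. For $1<\mu\le n/r$, no non-adaptive tube-wise scheme works for the whole class when $m<(2-3\mu r/n)\mu rn_3/n$. Both bounds follow from results for individual tensors that need no incoherence. We also prove that Gaussian tube-wise measurements almost surely have a unique solution of minimum average rank when $m>2\mu rn_3/n$. Finally, if $\mu r\ll n/\log^4(nn_3)$, our decoder tolerates small noise slightly above the threshold.

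## 1 Introduction

Tensor compressed sensing (TCS) seeks a low-rank tensor from few linear measurements. In the global model, each measurement may involve every entry. Wu and Sun [1] introduced a local model in which each measurement sees a single tube.

**Definition 1** (Tube-wise TCS [1]). *A tube-wise map consists of matrices $Z_{ij}\in\mathbb R^{m\times n_3}$, $i,j\in[n]$. It measures $\mathcal X^\star\in\mathbb R^{n\times n\times n_3}$ by $\mathcal Y(i,j,:)=Z_{ij}\mathcal X^\star(i,j,:)$.*

Suppose the $Z_{ij}$ are Gaussian and $\mathcal X^\star$ is $\mu$-incoherent, with Fourier slices of rank $r$ and condition number $\kappa$. Their main theorem states that gradient descent (GD) with spectral initialization recovers $\mathcal X^\star$ when

$$m\gtrsim\frac{(\mu r)^5\kappa^9\,n_3\log^2(n\vee n_3)}{n}\vee1.\tag{1}$$

Counting parameters only forces $m\gtrsim rn_3/n$. We ask for the smallest $m$ that Definition 1 permits, and whether an efficient decoder can reach it.

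Our starting point is that the frontal slices of such a tensor form the impulse response of a linear system with $rn_3$ states. Filtering the tubes at random makes this system identifiable from its first few slices. This leads to the following contributions.

- **Construction.** We give a tube-wise map and a polynomial-time decoder for which (1) becomes $m\ge2\mu r(n_3+1)/n$. This includes the case $m=1$. For each fixed tensor, noiseless recovery has probability one.
- **Lower bound.** We prove a lower bound in the neighborhood of every tensor, for all non-adaptive tube-wise maps and all decoders. It shows that the constant 2 is optimal for $\mu>1$ as $\mu r/n\to0$.
- **Gaussian maps and noise.** For the map used in [1], we prove uniqueness as soon as $m>2\mu rn_3/n$. For our map, we prove a small-noise error bound at $(2+2\epsilon)\mu rn_3/n$ measurements, provided $\mu r/n$ is polylogarithmically small.

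The efficient decoder requires our map. For Gaussian maps we prove uniqueness only, and we make no claim about GD.

Table 1: Measurements per tube under Assumption 1, with $\nu=\mu r/n$.

| Result | Tube-wise map | Decoder | $m$ |
|---|---|---|---|
| Wu and Sun [1]† | Gaussian | GD | bound (1) |
| **Corollary 1** | random filters | linear algebra | $\lceil2\nu(n_3+1)\rceil$ suffices |
| **Theorem 4** | Gaussian | rank minimization | $\lfloor2\nu n_3\rfloor+1$ suffices |
| **Corollary 2** ($\mu>1$) | any non-adaptive | any | $(2-3\nu)\nu n_3$ is necessary |

† Requires every Fourier slice to have rank exactly $r$.

**Related works.** We group earlier work by model and by technique.

- **Low-tubal-rank sensing.** Nuclear norm minimization succeeds with $3r(2n-r)n_3+1$ global Gaussian measurements [3], and factorized landscapes are studied in [4]. Slice-wise sensing appears in [2]. Non-iterative recovery from two-sided sketches is analyzed in [5], but those sketches mix different tubes. We know of no published improvement of (1).
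- **Algebraic decoding.** Algorithm 1 is the classical partial realization method of Ho and Kalman [6] and Tether [7]; see [8] for a perturbation analysis. Our contribution is to choose the measurements so that this method is nearly optimal for every tensor. Prony's method was used for low-rank matrix recovery in [9], and random convolution for sparse recovery in [10].
- **Proof techniques.** Proposition 1 is a generic-rank statement of the kind studied through matroids in [11]. Algorithm 2 uses the classical idea of a reducing subspace of a singular pencil. The passage to a subtensor with sparse bases in Theorem 4 adapts an argument of Golovnev, Regev and Weinstein [12, Lemma 4]. The conditioning estimate rests on [13, 14].

## 2 Preliminaries

**Notations.** Frontal slices $X^{(s)}=\mathcal X(:,:,s)$ and frequencies $k$ are indexed by $\{0,\dots,n_3-1\}$, modulo $n_3$. We write $\omega=e^{2\pi\mathrm i/n_3}$. The adjoint, pseudoinverse and column space of $M$ are $M^*$, $M^\dagger$ and $\operatorname{col}M$. The constants $c_0,C_0>0$ are universal.

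**Basics of t-SVD algebra.** The Fourier slices of a real tensor are $\overline X_k=\sum_s\omega^{-ks}X^{(s)}$. The slices at $k$ and $-k$ are complex conjugates, and the t-product $*$ multiplies corresponding Fourier slices [15]. The list of their ranks is the *multi-rank*. Its maximum is the tubal rank. Its sum, denoted $\operatorname{rk}(\mathcal X)$, is $n_3$ times the average rank.

Let $\overline X{}^\star_k=U_k\Sigma_kV_k^*$ be compact SVDs, of ranks $r_k$, and let $R=\sum_kr_k$. Let $\sigma_{\max}$ and $\sigma_{\min}$ be the extreme diagonal entries of all the $\Sigma_k$, and let $\kappa=\sigma_{\max}/\sigma_{\min}$.

**Definition 2** (Loads). *For $I,J\subseteq[n]$, let $a_k(I)$ be the dimension of the space of vectors in $\operatorname{col}U_k$ supported in $I$. Define $b_k(J)$ likewise from $V_k$. With maxima over nonempty sets, the row and column loads are*

$$\rho_1=\max_I\sum_k\frac{a_k(I)}{|I|},\qquad\rho_2=\max_J\sum_k\frac{b_k(J)}{|J|},$$

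*and the joint load is*

$$\ell=\max_{I,J}\sum_k\left(\frac{a_k(I)}{|I|}+\frac{b_k(J)}{|J|}-\frac{a_k(I)\,b_k(J)}{|I||J|}\right).$$

Thus $\rho_1$ is the largest loss of total rank, per slice deleted, that can be caused by deleting horizontal slices.

## 3 Local TCS via random filtering and Hankel realization

For each $i\in[n]$, draw frequency responses $f_k(i)$ and $g_k(i)$. The values at $k$ and $-k$ are conjugate, and all values are otherwise independent. Each has squared modulus uniform on $[1/2,3/2]$ and an independent uniform phase, which is a uniform sign when $k=-k$.

Let $\mathcal F$ and $\mathcal G$ be the real tensors with Fourier slices $F_k=\operatorname{diag}_i(f_k(i))$ and $G_k=\operatorname{diag}_i(g_k(i))$. We observe

$$W^{(0)},\dots,W^{(m-1)},\qquad\text{where }\ \mathcal W=\mathcal F*\mathcal X^\star*\mathcal G.\tag{2}$$

This map is tube-wise: it convolves tube $(i,j)$ with two filters and keeps the first $m$ samples. It is specified by $2nn_3$ real numbers, whereas a Gaussian map needs $mn^2n_3$.

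---
**Algorithm 1** Recovery from (2), for $m\ge2$.

1. Among $p,q\ge1$ with $p+q=m$, choose a pair maximizing the rank of the block Hankel matrix $H=[W^{(a+b)}]_{0\le a<p,\,0\le b<q}$.
2. Form $H'=[W^{(a+b+1)}]_{0\le a<p,\,0\le b<q}$ and $T=H'H^\dagger$.
3. For $s=0,p,2p,\dots$ below $n_3$, read $W^{(s)},\dots,W^{(s+p-1)}$ from the first block column of $T^sH$. Discard indices above $n_3-1$.

**Output:** $\mathcal F^{-1}*\mathcal W*\mathcal G^{-1}$.

---

For one measurement per tube, we also draw $D=\operatorname{diag}(x_i)$ with independent $x_i$ uniform on $[1,2]$. We observe the single matrix

$$Y=W^{(0)}+DW^{(1)}D.\tag{3}$$

---
**Algorithm 2** Recovery from (3).

1. Compute $\mathbb V=\bigcap_{z=0}^{n}\operatorname{col}(D^{-1}Y-zYD^{-1})$.
2. Write $Y=Y_0+Y_1$ with $\operatorname{col}Y_0\subseteq\mathbb V$ and $\operatorname{col}Y_1\subseteq D\mathbb V$.

**Output:** Algorithm 1 applied to the two slices $Y_0$ and $D^{-1}Y_1D^{-1}$.

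---

Neither algorithm is given the ranks or the loads. The next three theorems apply to any fixed tensor $\mathcal X^\star$.

**Theorem 1.** *If $m\ge2$ and $m\ge\lceil\rho_1\rceil+\lceil\rho_2\rceil$, then Algorithm 1 returns $\mathcal X^\star$ with probability one.*

**Theorem 2.** *If $\rho_1,\rho_2<1/2$, then Algorithm 2 returns $\mathcal X^\star$ with probability one.*

A *scheme* is a random tube-wise map, drawn without seeing the unknown tensor or its measurements, together with a Borel decoder. The decoder knows the map and may be randomized.

**Theorem 3** (Lower bound). *Fix any scheme with $m<\ell(\mathcal X^\star)$. Every neighborhood of $\mathcal X^\star$ contains a tensor, with the same multi-rank and no larger row or column load, that the scheme recovers with probability zero.*

To compare these results with (1), we use the incoherence condition of [1].

**Assumption 1.** *Every $r_k\le r$, and every row of every $U_k$ and $V_k$ has squared norm at most $\nu:=\mu r/n\le1$.*

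**Remark 1.** Eq. (10) of [1] is printed with $nn_3$ in place of $n$. That version implies ours. We follow the normalization used in the proofs of [1], for example in its Eq. (33).

Lemma 1 in Appendix A.6 shows that $\ell\ge\max\{\rho_1,\rho_2\}$ always holds, and that Assumption 1 gives

$$\rho_1,\rho_2\le\nu n_3,\qquad\ell\ge(1-\nu/2)(\rho_1+\rho_2).\tag{4}$$

**Corollary 1.** *For every $m\ge1$ there is a scheme, depending only on $(n,n_3,m)$ and using polynomially many exact arithmetic operations, with the following property. It recovers each tensor satisfying Assumption 1 with probability one whenever*

$$m\ge\frac{2\mu r(n_3+1)}{n}.\tag{5}$$

**Corollary 2.**

*(a) Let $1<\mu\le n/r$. Suppose a scheme recovers, with positive probability, each tensor satisfying Assumption 1 with all $r_k=r$ and $\kappa\le2$. Then $m\ge(2-3\nu)\nu n_3$.*

*(b) Let $p\ge1$ be an integer, $n\ge4$ and $n_3\ge2p+3$. The least $m$ at which some scheme recovers each tensor with $\rho_1,\rho_2\le p$ with positive probability is exactly $2p$.*

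The Gaussian map reaches the same threshold if computation is ignored.

**Theorem 4.** *Fix any $\mathcal X^\star$, let the $Z_{ij}$ have independent standard Gaussian entries, and let $m>\rho_1+\rho_2$. With probability one, no other tensor with $\operatorname{rk}(\mathcal X)\le R$ has the same measurements.*

In particular, under the hypotheses on $\mathcal X^\star$ in [1], every global minimizer of their loss [1, Eq. (6)] almost surely represents $\mathcal X^\star$ once $m>2\mu rn_3/n$.

For noisy data, we run Algorithm 1 with $p=q$ and replace $H^\dagger$ by the pseudoinverse of the best rank-$R$ approximation of $H$. This variant is given $R$.

**Theorem 5.** *Let $\mathcal X^\star\ne0$ satisfy Assumption 1, and let $0<\epsilon\le1$. Suppose $m$ is even,*

$$2(1+\epsilon)\nu n_3\le m\le n_3,\qquad\text{and}\qquad\nu\log^4(nn_3)\le c_0\epsilon^6.$$

*With probability at least $1-(nn_3)^{-10}$, for every noise tensor $\mathcal N$ added to (2) with $\|\mathcal N\|_F\le c_0\epsilon^4\sqrt m\,\sigma_{\min}/n_3^2$, the output satisfies*

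$$\|\widehat{\mathcal X}-\mathcal X^\star\|_F\le C_0\,\epsilon^{-3}n_3^{3/2}\|\mathcal N\|_F.$$

We now discuss these results.

*Computational complexity.* Algorithm 1 uses $O(m^4n^3+m^2n^3n_3+n^2n_3\log n_3)$ arithmetic operations. Algorithm 2 adds $O(n^4)$. Neither cost depends on $\kappa$.

*Sample complexity.* By Lemma 1, the value of $m$ in Theorem 1 also works for all nearby tensors of the same multi-rank. Theorems 1 and 3 therefore bound the same local quantity. The upper bound is always at most $2\lceil\ell\rceil$. Under Assumption 1 it is less than $\ell/(1-\nu/2)+2$. So for small $\nu$, one scheme is nearly optimal at every incoherent tensor, even against schemes designed for that tensor's neighborhood.

*The role of incoherence.* Remark 1 of [1] attributes its frequency-by-frequency condition to the tube-wise model. For noiseless recovery with our map, the weaker averaged condition of [16] is enough. If $n_3^{-1}\sum_k\|U_k(i,:)\|^2\le\mu r/n$ for all $i$, and likewise for $V_k$, then Lemma 1 and Theorem 1 show that $m=2\lceil\mu rn_3/n\rceil$ suffices.

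## 4 Theoretical analysis

This section gives the intermediate results behind Theorems 1, 2 and 5. Complete proofs are in the appendices. Both algorithms return zero on zero data, so we assume $\mathcal X^\star\ne0$.

Define $C,B^*\in\mathbb C^{n\times R}$ by concatenating blocks, and $A,\Sigma\in\mathbb C^{R\times R}$ by direct sums:

$$C=[F_kU_k]_k,\quad B^*=[G_k^*V_k]_k,\quad A=\bigoplus_k\omega^k\mathrm{Id}_{r_k},\quad\Sigma=\frac1{n_3}\bigoplus_k\Sigma_k.$$

The matrix $A$ is unitary and commutes with $\Sigma$. Fourier inversion gives $W^{(s)}=CA^s\Sigma B$. Hence

$$H=O_p\Sigma K_q,\qquad H'=O_pA\Sigma K_q,\tag{6}$$

where $O_p=[C;CA;\dots;CA^{p-1}]$ is stacked vertically and $K_q=[B,AB,\dots,A^{q-1}B]$.

The pair $(B^*,A^*)$ has the same form as $(C,A)$, with $V_k$ and $\omega^{-1}$ in place of $U_k$ and $\omega$. Each proposition below therefore has a column version with the same proof. The first identifies the observability index of the filtered system.

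**Proposition 1.** *If $p\ge\rho_1$, then $O_p$ is injective with probability one. If $p<\rho_1$, it is never injective.*

For a single measurement, we need injectivity along an entire pencil.

**Proposition 2.** *If $\rho_1<1/2$, then with probability one the matrix $[\alpha D^{-1}C+\beta DCA,\ C]$ is injective for all $(\alpha,\beta)\in\mathbb C^2\setminus\{0\}$.*

Slightly above the threshold, $O_p$ is also well conditioned.

**Proposition 3.** *Under the hypotheses of Theorem 5, let $p=m/2$. With probability at least $1-6(nn_3)^{-14}$, all $R$ singular values of $O_p$ lie in $[\epsilon\sqrt p/8,\ 3\sqrt p]$.*

## 5 Examples

The first two examples deduce Corollary 2 from Theorems 1 and 3.

**An extremal incoherent tensor.** Let $1<\mu\le n/r$ and $n_0=\lfloor n/\mu\rfloor+1$, so that $r<n_0\le n$. By the Schur–Horn theorem, there is a real rank-$r$ orthogonal projection $P$ on $\mathbb R^{n_0}$ with constant diagonal $y=r/n_0$. Note that $\nu/(1+\nu)\le y<\nu$.

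Let the last frontal slice of $\mathcal X^\star$ be $P$ padded with zeros, and let all other slices vanish. Every Fourier slice is a unimodular multiple of this matrix. So $\kappa=1$, and all nearby tensors of the same multi-rank belong to the class in Corollary 2(a). Taking $I=J=[n_0]$ gives

$$\ell\ge n_3(2y-y^2)\ge n_3\bigl(1-(1+\nu)^{-2}\bigr)\ge(2-3\nu)\nu n_3.$$

This proves part (a). The example also shows why filters are needed: its first $n_3-1$ unfiltered slices are zero.

**A tensor attaining Theorem 1 exactly.** Under the hypotheses of part (b), there are at least $p+1$ frequency pairs $\{k,-k\}$ with $k\ne-k$. Give $\lfloor p/2\rfloor$ pairs the Fourier slice $e_1e_3^\top+e_2e_4^\top$. If $p$ is odd, give one more pair the slice $(e_1+e_2)(e_3+e_4)^\top$. Put the transposed matrices on equally many other pairs, and zero elsewhere.

Lemma 1 gives $\rho_1,\rho_2\le p$. For $I=J=\{1,2\}$, we have $\sum_ka_k(I)=\sum_kb_k(J)=2p$ and $a_k(I)b_k(J)=0$ for all $k$. Hence $\ell=2p$, and part (b) follows.

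**Generic tensors.** Suppose all $r_k=r$ and every $r\times r$ minor of each $U_k$ and $V_k$ is nonzero. Then $a_k(I)=\max\{0,r-n+|I|\}\le r|I|/n$, and likewise for $b_k$. So $\rho_1=\rho_2=rn_3/n$, whatever $\mu$ is. At the size $(n,n_3,r)=(100,50,5)$ used in [1], six measurements per tube suffice, and $\ell\ge4.875$ shows that five are necessary.

## 6 Conclusion and future work

For $\mu>1$ and $\mu r/n\to0$, the worst-case sample complexity of noiseless, non-adaptive tube-wise sensing is $(2+o(1))\mu rn_3/n$, up to rounding. Random filters and linear algebra attain it. We have not closed the second-order gap between $\ell$ and $\rho_1+\rho_2$, and we do not claim that the noise factor $n_3^{3/2}$ is optimal. Approximately low-rank tensors are also outside our results.

# Appendices

## A Proof for Exact Recovery

### A.1 Proof of Proposition 1

For $w=(w_k)_k\in\mathbb C^R\setminus\{0\}$, put $t_k(i)=(U_kw_k)_i$. Let $S(w)$ be the set of $i$ with some $t_k(i)\ne0$. It is nonempty because each $U_k$ is injective. For fixed $S$, the lines $[w]$ with $S(w)=S$ form a constructible set of dimension at most

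$$\sum_ka_k(S)-1\le\rho_1|S|-1.$$

Regard the $f_k(i)$ as unrelated nonzero complex variables. The equation $O_pw=0$ reads

$$\sum_k\omega^{ka}t_k(i)f_k(i)=0,\qquad0\le a<p,\quad i\in S.$$

Fix $i\in S$. If at most $p$ of the $t_k(i)$ are nonzero, the corresponding Vandermonde columns are independent. This forces some $f_k(i)=0$, so there is no solution. Otherwise the $p$ equations are linearly independent.

Different values of $i$ involve disjoint variables. So for fixed $[w]$, the solution set is empty or has codimension $p|S|$. If $p\ge\rho_1$, this exceeds $\rho_1|S|-1$. Applying Lemma 2 to each of the finitely many sets $S$ proves the first claim.

If $p<\rho_1$, choose $I$ with $\sum_ka_k(I)>p|I|$. Then $O_p$ maps a space of dimension $\sum_ka_k(I)$ into $p|I|$ coordinates, so it has a kernel. ∎

### A.2 Proof of Theorem 1

By (6), every split $p+q=m$ gives $\operatorname{rank}H\le R$. By Proposition 1 and its column version, the split with $p=\lceil\rho_1\rceil$ almost surely attains $R$. The split chosen by the algorithm therefore attains $R$ too.

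For that split, $O_p$ is injective and $K_q$ is surjective. Hence $H^\dagger=K_q^\dagger\Sigma^{-1}O_p^\dagger$, and

$$T=O_pAO_p^\dagger,\qquad T^sH=O_pA^s\Sigma K_q.\tag{7}$$

Block $(a,0)$ of the last matrix is $W^{(s+a)}$. The algorithm thus obtains $\mathcal W$, and the filters are invertible. ∎

### A.3 Proof of Proposition 2

Scaling $(\alpha,\beta)$ does not affect injectivity. We may therefore restrict it to the one-dimensional set $\{(1,z):z\in\mathbb C\}\cup\{(0,1)\}$.

For $(w,w')\ne0$, define $t_k(i)$ and $t'_k(i)$ as in A.1, and let $S$ be the set of $i$ for which one of them is nonzero. For fixed $S$, the parameters $([w,w'],(\alpha,\beta))$ have dimension at most

$$(2\rho_1|S|-1)+1<|S|.$$

If $(w,w')$ lies in the kernel, multiplying row $i$ by $x_i$ gives

$$\sum_kf_k(i)\left[(\alpha+\beta\omega^kx_i^2)\,t_k(i)+x_i\,t'_k(i)\right]=0.$$

The monomials $f_k(i)$, $f_k(i)x_i$ and $f_k(i)x_i^2$ are distinct. So for $i\in S$, the left side is a nonzero polynomial in the variables belonging to row $i$. Different rows use disjoint variables, so the solution set has codimension at least $|S|$. Lemma 2 completes the proof. ∎

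### A.4 Proof of Theorem 2

Work on the event of Proposition 2 and its column version. Since $Y=C\Sigma B+DCA\Sigma BD$,

$$D^{-1}Y-zYD^{-1}=\begin{bmatrix}D^{-1}C-zDCA&C\end{bmatrix}\begin{bmatrix}\Sigma&0\\0&\Sigma\end{bmatrix}\begin{bmatrix}B\\ABD-zBD^{-1}\end{bmatrix}.$$

The right factor is surjective for every $z$. The column space of the product is therefore that of the left factor. In particular, $\operatorname{col}C\subseteq\mathbb V$.

For the reverse inclusion, let $\pi$ be the quotient map onto $\mathbb C^n/\operatorname{col}C$. Put

$$Q_0=\pi D^{-1}C,\qquad Q_1=\pi DCA,\qquad Q(z)=Q_0-zQ_1.$$

By Proposition 2, $Q_1$ and every $Q(z)$ are injective.

Let $u\in\mathbb V$. Each $(R+1)$-minor of $[Q(z),\pi u]$ is a polynomial in $z$ of degree at most $R\le n$. It vanishes at $z=0,\dots,n$, and hence identically. So for every $z\in\mathbb C$ there is a unique $h(z)$ with $Q(z)h(z)=\pi u$.

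Cramer's rule shows that $h$ is entire. Since $Q_1$ is injective, $h(z)\to0$ as $z\to\infty$. By Liouville's theorem $h=0$, so $\pi u=0$. Thus $\mathbb V=\operatorname{col}C$.

Injectivity of $[D^{-1}C,C]$ gives $\mathbb V\cap D\mathbb V=\{0\}$. The decomposition in step 2 is therefore unique, with $Y_0=W^{(0)}$ and $Y_1=DW^{(1)}D$. Theorem 1 now applies with $m=2$. ∎

### A.5 Proof of Corollary 1

If $m$ is even, then (4) and (5) give $m/2\ge\max\{\rho_1,\rho_2\}$, and Theorem 1 applies.

If $m=2p+1$, choose a frequency set $\Omega=-\Omega$ of size $\lfloor n_3/m\rfloor$. Such sets exist in every size from $0$ to $n_3$. Split $\mathcal X^\star$ into its parts inside and outside $\Omega$. This is a real linear operation on each tube.

By Lemma 1, the first part has loads at most $\nu n_3/m<1/2$. Measure it by (3) and apply Theorem 2.

If $m=1$, the second part is zero. Otherwise, since $\lfloor n_3/m\rfloor\ge(n_3+1)/m-1$, its loads are at most

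$$\nu\left(n_3-\lfloor n_3/m\rfloor\right)\le\nu(n_3+1)\frac{m-1}{m}\le p.$$

Measure it by (2) with the remaining $2p$ measurements, and apply Theorem 1. ∎

### A.6 Technical lemmas

**Lemma 1.**

*(i) We have $a_k(I)\le\sum_{i\in I}\|U_k(i,:)\|^2$, and hence $\rho_1\le\max_i\sum_k\|U_k(i,:)\|^2$. The same holds for $b_k$, $V_k$ and $\rho_2$.*

*(ii) We have $\ell\ge\max\{\rho_1,\rho_2\}$, and Assumption 1 implies (4).*

*(iii) Tensors of the same multi-rank sufficiently near $\mathcal X^\star$ have no larger row or column load.*

*Proof.* (i) Let $\Pi$ be the orthogonal projection onto the space defining $a_k(I)$. Then $\Pi\preceq U_kU_k^*$, and the diagonal of $\Pi$ vanishes outside $I$. Sum the diagonal entries over $I$.

(ii) Choose $I,J$ attaining $\rho_1,\rho_2$. Put $y_k=a_k(I)/|I|$ and $y'_k=b_k(J)/|J|$. These lie in $[0,1]$, so $y_k+y'_k-y_ky'_k\ge\max\{y_k,y'_k\}$. Under Assumption 1, part (i) gives $y_k,y'_k\le\nu$, and so $y_ky'_k\le\frac\nu2(y_k+y'_k)$. Sum over $k$.

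(iii) We have $a_k(I)=r_k-\operatorname{rank}\overline X{}^\star_k(I^c,:)$, and similarly for $b_k$. The rank of a submatrix cannot drop under a sufficiently small perturbation. ∎

**Lemma 2.** *Let $\mathcal P$ and $\mathcal E\subseteq\mathcal P\times\mathbb K^N$ be constructible sets if $\mathbb K=\mathbb C$, or semialgebraic sets if $\mathbb K=\mathbb R$. Suppose each nonempty fiber of $\mathcal E$ over $\mathcal P$ has codimension greater than $\dim\mathcal P$. Then the projection of $\mathcal E$ to $\mathbb K^N$ lies in the zero set of a nonzero polynomial. A Gaussian vector, or the vector of our variables $f_k(i),x_i$, avoids such a set almost surely.*

*Proof.* The standard fiber-dimension inequality gives $\dim\mathcal E<N$. Neither projection nor Zariski closure increases dimension, which proves the first claim.

A nonzero polynomial is almost surely nonzero at a real random vector with a density. For the filters, replace each pair $(f_k,f_{-k})$ with $k\ne-k$ by

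$$\left(\frac{f_k+f_{-k}}2,\ \frac{f_k-f_{-k}}{2\mathrm i}\right).$$

This change of variables is invertible and complex-linear. The new random coordinates are real and have a joint density. ∎

## B Proof for the Identifiability Threshold

### B.1 Proof of Theorem 3

Choose $I,J$ attaining $\ell$, and write $a_k=a_k(I)$ and $b_k=b_k(J)$. Then

$$N:=\sum_k\bigl(a_k|J|+b_k|I|-a_kb_k\bigr)>m|I||J|.$$

We construct an $N$-parameter family of tensors that differ only on the tubes in $I\times J$.

Fix $k$ and put $X=\overline X{}^\star_k$. Consider the linear space of pairs $(L,L')$ of $n\times n$ matrices such that:

- $L$ vanishes outside the rows $I$, and $L'$ vanishes outside the columns $J$;
- $LX$ and $XL'$ are supported in $I\times J$.

The matrix $(\mathrm{Id}+L)X(\mathrm{Id}+L')$ agrees with $X$ outside $I\times J$. It has rank $r_k$ when $L$ and $L'$ are small.

Its differential at zero is $(L,L')\mapsto LX+XL'$. Let $\mathsf A$ consist of the column-space vectors of $X$ supported in $I$, and $\mathsf B$ of the row-space vectors supported in $J$. The image of the differential is $\mathbb C^I\otimes\mathsf B+\mathsf A\otimes\mathbb C^J$, which has dimension $a_k|J|+b_k|I|-a_kb_k$.

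Restrict $(L,L')$ to a complement of the kernel of the differential. Use conjugate parameters at $k$ and $-k$, and real parameters when $k=-k$. This gives a polynomial map $\Psi$ from $\mathbb R^N$ to real tensors, with $\Psi(0)=\mathcal X^\star$ and injective differential at zero. On a small ball, $\Psi$ is injective, stays in the given neighborhood and preserves the multi-rank. By Lemma 1(iii), it does not increase $\rho_1$ or $\rho_2$ there.

Now fix the sensing map and the decoder's randomness. The measurements of $\Psi(\theta)$ outside $I\times J$ are constant. The others form a polynomial map $\Phi(\theta)\in\mathbb R^{m|I||J|}$. This map is injective on the Borel set $\Gamma$ of correctly decoded parameters in the ball.

Outside a proper algebraic subset, the differential of $\Phi$ has constant rank less than $N$. By the constant rank theorem, $\Phi$ is locally a coordinate projection there, with fibers of positive dimension. The set $\Gamma$ meets each fiber at most once, so it is Lebesgue null by Fubini's theorem.

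Finally, integrate over the scheme's randomness and apply Fubini's theorem again. For almost every $\theta$ in the ball, $\Psi(\theta)$ is recovered with probability zero. ∎

### B.2 Proof of Theorem 4

Fix $\tau_1>\rho_1$ and $\tau_2>\rho_2$ with $\tau_1+\tau_2<m$. Let $\mathcal X\ne\mathcal X^\star$ satisfy $\operatorname{rk}(\mathcal X)\le R$. Write $\mathcal X_{IJ}=\mathcal X(I,J,:)$, and choose $I,J\subseteq[n]$ minimizing

$$\phi(I,J)=\operatorname{rk}(\mathcal X_{IJ})+\tau_1|I^c|+\tau_2|J^c|.$$

Let $S\subseteq I\times J$ index the tubes of this subtensor on which $\mathcal X$ and $\mathcal X^\star$ differ.

*The set $S$ is nonempty.* Sylvester's rank inequality gives

$$\operatorname{rank}\overline X{}^\star_k(I,J)\ge r_k-a_k(I^c)-b_k(J^c).$$

If $S$ were empty, then $(I,J)\ne([n],[n])$, and

$$\phi(I,J)\ge R+(\tau_1-\rho_1)|I^c|+(\tau_2-\rho_2)|J^c|>R\ge\phi([n],[n]).$$

This contradicts minimality.

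*The subtensor has few free parameters.* Let $\deg(i)=|\{j:(i,j)\in S\}|$. Choose a row basis $I_k\subseteq I$ of each $\overline X_k(I,J)$ greedily, in one fixed order of nondecreasing degree. Then $I_{-k}=I_k$.

For $t\ge1$, let $I'=\{i\in I:\deg(i)\ge t\}$. The greedy choice and the minimality of $\phi$ give

$$\sum_k|I_k\cap I'|=\operatorname{rk}(\mathcal X_{IJ})-\operatorname{rk}(\mathcal X_{I\setminus I',J})\le\tau_1|I'|.$$

Summing over $t$ yields $\sum_k\sum_{i\in I_k}\deg(i)\le\tau_1|S|$. In the same way, we obtain column bases $J_k$ of total degree at most $\tau_2|S|$.

These bases determine each slice through

$$\overline X_k(I,J)=\overline X_k(I,J_k)\,\overline X_k(I_k,J_k)^{-1}\,\overline X_k(I_k,J).$$

The entries on the right that lie outside $S$ are those of $\mathcal X^\star$. A conjugate pair of entries in $S$ carries two real parameters and is counted twice in the sum over $k$. So for fixed data $(I,J,S,(I_k),(J_k))$, the possible subtensors lie in a semialgebraic set of dimension at most $(\tau_1+\tau_2)|S|$. This set does not depend on the sensing map.

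*The measurements exclude it.* For each such subtensor, the equations

$$Z_{ij}(\mathcal X-\mathcal X^\star)(i,j,:)=0,\qquad(i,j)\in S,$$

have codimension $m|S|>(\tau_1+\tau_2)|S|$. Apply Lemma 2 to each of the finitely many choices of data. ∎

## C Proof for Noisy Recovery

### C.1 Proof of Proposition 3

Let $v_k=(\omega^{ka})_{0\le a<p}$. Let $M_{ik}$ be the $pn\times R$ matrix whose $k$-th column block is $(v_k\otimes e_i)U_k(i,:)$ and whose other blocks vanish. Then $O_p=\sum_{i,k}f_k(i)M_{ik}$.

These matrices have disjoint supports and satisfy $\|M_{ik}\|_F^2=\|M_{i,-k}\|_F^2\le p\nu$. Since $p\le n_3$, we have $\sum_kv_kv_k^*=n_3\mathrm{Id}$. Therefore

$$\sum_{i,k}M_{ik}^*M_{ik}=p\,\mathrm{Id},\qquad\sum_{i,k}M_{ik}M_{ik}^*\preceq\nu n_3\,\mathrm{Id}.\tag{8}$$

For each $i$ and each pair $k\ne-k$, replace $M_{ik}$ and $M_{i,-k}$ by

$$\frac{M_{ik}+M_{i,-k}}{\sqrt2}\qquad\text{and}\qquad\frac{\mathrm i\,(M_{ik}-M_{i,-k})}{\sqrt2}.$$

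Call the resulting family $\{N_\alpha\}$. It still satisfies (8), and its members are Frobenius-orthogonal with squared norms at most $p\nu$. Moreover, $O_p=\sum_\alpha\xi_\alpha N_\alpha$, where the $\xi_\alpha$ are real, centered and uncorrelated, with unit variance.

Put $\delta=\epsilon\sqrt p/24$ and $\widetilde O=[O_p;2\delta\,\mathrm{Id}_R]$. We apply Lemma 3 to

$$X=\begin{bmatrix}0&\widetilde O\\\widetilde O^*&0\end{bmatrix},$$

with one independent summand for each $(i,\{k,-k\})$. The dimension is at most $3nn_3$, and the parameters satisfy

$$\sigma^2=p,\qquad v^2\le2p\nu,\qquad b\le3\sqrt{p\nu}.$$

With $t=15\log(nn_3)$, the error in Lemma 3 is at most a constant times $\sqrt p\,(\nu\log^4(nn_3))^{1/6}$. This is at most $\delta$ when $c_0$ is small. The failure probability is at most $6(nn_3)^{-14}$.

The free model of $O_p$ is $\Lambda_1+\Lambda_2$, where $\Lambda_1=\sum N_\alpha\otimes l_\alpha$ and $\Lambda_2=\sum N_\alpha\otimes l_\alpha^*$. By (8), $\Lambda_1^*\Lambda_1=p\,\mathrm{Id}$ and $\|\Lambda_2\|^2\le\nu n_3$. Also,

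$$\sqrt p-\sqrt{\nu n_3}\ge\bigl(1-(1+\epsilon)^{-1/2}\bigr)\sqrt p\ge\epsilon\sqrt p/4=6\delta.$$

Every nonzero point of the spectrum of $X_{\rm free}$ therefore has modulus in $[6\delta,\,2\sqrt p+2\delta]$.

Each eigenvalue $s^2$ of $O_p^*O_p$, with $s\ge0$, gives the eigenvalue $\sqrt{s^2+4\delta^2}$ of $X$. That eigenvalue is not within $\delta$ of zero, so it lies in $[5\delta,\,2\sqrt p+3\delta]$. It follows that $\epsilon\sqrt p/8=3\delta\le s\le3\sqrt p$. ∎

### C.2 Proof of Theorem 5

Proposition 3 and its column version hold together with probability at least $1-12(nn_3)^{-14}\ge1-(nn_3)^{-10}$. Work on this event. Let $H,H',T$ denote the noiseless matrices, and put

$$\gamma=24/\epsilon,\qquad L_s=K_p^\dagger A^sK_p,\qquad h=\sigma_R(H)\ge\frac{\epsilon^2p\,\sigma_{\min}}{64n_3}.$$

Then $\|T^s\|\le\gamma$ and $\|L_s\|\le\gamma$ for all $s\ge0$. Since $A$ commutes with $\Sigma$, (6) and (7) give

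$$T^sH=HL_s,\qquad T^{s+1}H=H'L_s.\tag{9}$$

The observed Hankel matrices are $H+E$ and $H'+E'$. Each noise slice appears at most $p$ times in each, so

$$\|E\|_F,\ \|E'\|_F\le\eta:=\sqrt p\,\|\mathcal N\|_F.$$

For small $c_0$, the noise hypothesis gives $\eta\le h/(8\gamma^2n_3)$.

Let $\widehat H$ be the best rank-$R$ approximation of $H+E$, and let $\widehat T=(H'+E')\widehat H^\dagger$. The Eckart–Young theorem and Weyl's inequality give $\|H-\widehat H\|_F\le2\eta$ and $\|\widehat H^\dagger\|\le2/h$.

*Powers of $\widehat T$.* Put $P=HH^\dagger$ and $\widehat P=\widehat H\widehat H^\dagger$. Since $H'=TH$ and $T=TP$,

$$\widehat T-T=\bigl(T(H-\widehat H)+E'\bigr)\widehat H^\dagger-TP(\mathrm{Id}-\widehat P).$$

Moreover, $(\mathrm{Id}-\widehat P)P=(\mathrm{Id}-\widehat P)(H-\widehat H)H^\dagger$ has norm at most $2\eta/h$. Hence

$$\|\widehat T-T\|\le\frac{8\gamma\eta}{h}\le\frac1{\gamma n_3}.$$

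In the expansion of $\widehat T^s$, a term with $j$ factors $\widehat T-T$ contains $j+1$ powers of $T$. Therefore

$$\|\widehat T^s\|\le\gamma(1+1/n_3)^s\le3\gamma\qquad\text{for }s\le n_3.$$

*The one-step error.* With $\widehat Q=\widehat H^\dagger\widehat H$, we have

$$\widehat TH-H'=\widehat T(H-\widehat H)+E'\widehat Q-T(H-\widehat H)(\mathrm{Id}-\widehat Q).$$

Thus $\|\widehat TH-H'\|_F\le9\gamma\eta$.

*Accumulation.* By (9) and telescoping,

$$\widehat T^s(H+E)-T^sH=\widehat T^sE+\sum_{j=0}^{s-1}\widehat T^{s-1-j}(\widehat TH-H')L_j.$$

For $s<n_3$, this has Frobenius norm at most $30\gamma^3n_3\eta$. The algorithm reads its slices from $\lceil n_3/p\rceil\le2n_3/p$ such matrices, so

$$\|\widehat{\mathcal W}-\mathcal W\|_F\le30\sqrt2\,\gamma^3n_3^{3/2}\|\mathcal N\|_F.$$

Finally, $|f_k(i)g_k(j)|\ge1/2$. By Parseval's identity, removing the filters at most doubles the error. ∎

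### C.3 Technical lemma

The following is the sharp matrix concentration theorem of [14, Section 2.3.2]. We have bounded its parameter $\sigma_*$ by $v$, as permitted by [14, Remark 2.4].

**Lemma 3** ([14]). *Let $X=X_0+\sum_jX_j$ be a self-adjoint $N\times N$ matrix, $N\ge2$. Suppose $X_0$ is deterministic and the $X_j$ are independent, centered and self-adjoint, with $\|X_j\|\le b$. Put $\sigma^2=\|\mathbb E(X-X_0)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$.*

*Write $X=X_0+\sum_\alpha\xi_\alpha A_\alpha$, with deterministic self-adjoint $A_\alpha$ and real, centered, uncorrelated $\xi_\alpha$ of unit variance. Define*

$$X_{\rm free}=X_0\otimes1+\sum_\alpha A_\alpha\otimes(l_\alpha+l_\alpha^*),$$

*where the $l_\alpha$ are the creation operators on the full Fock space, so that $l_\alpha^*l_\beta=\delta_{\alpha\beta}1$. For every $t\ge0$, with probability at least $1-2Ne^{-t}$, each eigenvalue of $X$ is within*

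$$C_0\left(\sqrt{v\sigma}\,\log^{3/4}N+v\sqrt t+b^{1/3}\sigma^{2/3}t^{2/3}+bt\right)$$

*of the spectrum of $X_{\rm free}$.*
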